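# Cutoff in continuous-time block-monotone Markov chains with bounded level jumps and a fixed phase process

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the convergence to stationarity of finite continuous-time block-monotone Markov chains (BMMCs). We assume that the stationary distribution is unique, that the phase generator $\Xi$ is irreducible, and that one jump changes the level by at most $r$. The chain need not be reversible, and the rates at which the level moves are otherwise arbitrary. Let $\theta$ be the inverse spectral gap and $H$ the largest mean time to reach or cross the median level. We show that the total variation mixing time is $H+O(\sqrt{\theta H}+\theta)$, with a constant depending only on $r$, $\Xi$ and the accuracy. Hence, for fixed $r$ and $\Xi$, cutoff is equivalent to Peres' product condition. This extends the theorem of Ding, Lubetzky and Peres on birth-and-death chains to a non-reversible class. We then consider the last-column-block-augmented truncations of an ergodic BMMC with bounded level jumps. Their spectral gaps stay away from zero exactly when the BMMC satisfies an exponential drift condition. In that case they exhibit cutoff exactly when the mean passage times of the BMMC to level zero are unbounded.

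## 1 Introduction

Block-monotone Markov chains (BMMCs) describe a level that moves monotonically under the influence of a finite Markovian phase. Examples are birth-and-death processes in a finite Markov environment, and queues with batch Markovian arrivals and level-dependent departure rates. Li and Zhao [13] introduced the class in discrete time. Masuyama [16] developed the continuous-time theory, with unbounded rates, and bounded the error of the last-column-block-augmented truncation (LC-block-augmented truncation). His argument uses a drift function to estimate how fast the chain and its truncations become stationary [16, Lemma 5.1]. The truncation bound of Hervé and Ledoux [9] involves the second eigenvalue of the truncated matrix instead. Such estimates are one-sided. They leave open when a finite BMMC actually becomes stationary, and what its spectral gap says about this time.

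The sharp form of this question concerns *cutoff*, the abrupt fall of the distance to stationarity along a sequence of chains. Cutoff requires the *product condition*, namely that the product of the spectral gap and the mixing time diverges. Peres conjectured that this condition is also sufficient in many natural classes. Examples of Aldous and Pak show that it is not sufficient in general [12, Chapter 18], and finding the classes in which it is sufficient remains a standing problem [19, Problem 1.2].

Diaconis and Saloff-Coste [6] proved sufficiency for birth-and-death chains started at an endpoint, in separation distance. Ding, Lubetzky and Peres [7] proved it for birth-and-death chains in total variation, and located the cutoff at the hitting time of the median. Basu, Hermon and Peres [1] treated trees, and also reversible chains with bounded jumps whose nearest-neighbour transition probabilities are bounded below. All these proofs rely on reversibility, which BMMCs generally lack.

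Several results do not need reversibility. Choi and Patie [4, 5] obtained separation cutoff criteria for certain chains that are similar to birth-and-death chains. Martínez and Ycart [14] and Lancia, Nardi and Scoppola [11] related cutoff to the concentration of hitting times, respectively for one fixed chain and under an assumption of fast mixing from the target set. Salez [18] and Pedrotti and Salez [17] derived cutoff from modified forms of the product condition. Hermon, Huang and Salez [8] characterized cutoff by the product condition for certain walks on nilpotent groups. As far as we know, the total variation problem has remained open for BMMCs, and even for ordinary monotone chains with jumps of size at most two.

In this paper, we solve this problem for finite BMMCs that have a unique stationary distribution, level jumps bounded by a fixed $r$, and a fixed irreducible phase generator $\Xi$. We prove that
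$$
t_{\rm mix}(\varepsilon)-t_{\rm mix}(1-\varepsilon)\le \frac{C(r,\Xi)}{\varepsilon}\sqrt{\theta\,t_{\rm mix}(1/4)},\qquad 0<\varepsilon<1/2, \tag{1.1}
$$
where $1/\theta$ is the gap defined by the eigenvalues of the generator itself. The constant depends neither on the number of levels nor on the rates at which the level moves. We also locate the mixing time from every initial state. The order of the window in (1.1) is optimal already for birth-and-death chains [7, Section 2.3]. The inequality fails if we drop block monotonicity, the bound on the jumps, or the requirement that $\Xi$ be fixed.

As in [7], we compare the mixing time with a passage time. Without reversibility, two new difficulties arise. First, eigenvalues do not control passage times through a variational principle. We replace that principle by a monotone coupling and a determinant estimate. Second, a chain that returns quickly to a state may still mix slowly, because its return times may be nearly periodic. We show that block monotonicity excludes this on all time scales at once.

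Five sections follow. Section 2 fixes the notation. Sections 3 and 4 deal with the first and second difficulties, respectively. Section 5 proves the main theorem, and Section 6 applies it to LC-block-augmented truncations and to a queue.

## 2 Basic definitions and notation

Let $\mathbb D=\{1,\dots,d\}$ and $\mathbb F^{\leqslant N}=\{0,\dots,N\}\times\mathbb D$, where $1\le N<\infty$. A state $(k,i)$ has *level* $k$ and *phase* $i$. We write $(k,i)\preceq(\ell,j)$ if $i=j$ and $k\le\ell$. A function is *block-increasing* if it is nondecreasing in this order. Let $\mathbf e$ be a column vector of ones. Let $\mathbf T_d$ be the block lower triangular matrix whose blocks on and below the diagonal are $d\times d$ identity matrices.

Let $Z_t=(X_t,J_t)$ be a Markov chain on $\mathbb F^{\leqslant N}$ with conservative generator $\mathbf Q=(q(k,i;\ell,j))$. Put $\mathbf P^{(t)}=e^{t\mathbf Q}$, and let $\mathbf p^{(t)}(x)$ be its row $x$. For a set $\mathbb A$ of states, let $\tau(\mathbb A)=\inf\{t\ge0:Z_t\in\mathbb A\}$.

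**Definition 2.1** ([16, Definition 3.2]). The generator $\mathbf Q$ is *block-monotone* if $\mathbf T_d^{-1}\mathbf Q\mathbf T_d$ has nonnegative off-diagonal elements, that is,
$$
\sum_{m\ge\ell}q(k-1,i;m,j)\le\sum_{m\ge\ell}q(k,i;m,j),\qquad k\ge1,\ (\ell,j)\ne(k,i).
$$

In this case $\xi(i,j)=\sum_\ell q(k,i;\ell,j)$ does not depend on $k$, and $\{J_t\}$ is a Markov chain with generator $\Xi=(\xi(i,j))$ [16, Lemma 3.1]. The following assumption is in force through Section 5.

**Assumption 2.1.** (i) $\mathbf Q$ is block-monotone and $\Xi$ is irreducible; (ii) $q(k,i;\ell,j)=0$ whenever $|k-\ell|>r$, where $r\ge1$ is an integer; and (iii) $\mathbf Q$ has a unique stationary distribution $\boldsymbol\pi$.

**Definition 2.2.** Let $\|\cdot\|$ denote the $\ell^1$ norm, and put
$$
\frac1\theta=\min\{-\operatorname{Re}\lambda:\lambda\ne0\text{ is an eigenvalue of }\mathbf Q\},
$$
$$
\Delta_x(t)=\tfrac12\|\mathbf p^{(t)}(x)-\boldsymbol\pi\|,\qquad t_{\rm mix}(\varepsilon)=\inf\{t\ge 0:\max_x\Delta_x(t)\le\varepsilon\}.
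$$
A sequence of chains exhibits *cutoff* if $t_{\rm mix}(1-\varepsilon)/t_{\rm mix}(\varepsilon)\to1$ for every $\varepsilon\in(0,1/2)$. It satisfies the *product condition* if $\theta/t_{\rm mix}(1/4)\to0$.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $r$ and $\Xi$.

We use the pathwise ordering of [15, 16] in the following form. For large $\Lambda$, the matrix $\mathbf I+\mathbf Q/\Lambda$ is stochastic and $\mathbf T_d^{-1}(\mathbf I+\mathbf Q/\Lambda)\mathbf T_d\ge\mathbf O$. Thus, given the old and new phases, the new level under this matrix is stochastically increasing in the old level. At each point of a Poisson process of rate $\Lambda$, choose the new phase with one uniform variable, and choose the new level as a conditional quantile with a second one. Using the same variables for all initial states and initial times gives a *flow* of copies $Z^x$ of the chain such that
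$$
x\preceq y\quad\Longrightarrow\quad Z^x_t\preceq Z^y_t\ \text{ for all }t\ge0. \tag{2.1}
$$

**Lemma 2.1.**

(a) If $d\ge2$, then $\theta\ge c$.

(b) $t_{\rm mix}(\varepsilon)\ge\theta\log(1/(2\varepsilon))$ for $0<\varepsilon<1/2$.

(c) There is a function $f$, strictly increasing in the level, such that $e^{t/(2\theta)}\{f(Z^y_t)-f(Z^x_t)\}$ is a nonnegative supermartingale whenever $x\preceq y$.

*Proof.* Every block row of $\mathbf Q$ sums to $\Xi$, so
$$
\mathbf T_d^{-1}\mathbf Q\mathbf T_d=\begin{pmatrix}\Xi&*\\ \mathbf O&\mathbf B\end{pmatrix}, \tag{2.2}
$$
where $\mathbf B$ has nonnegative off-diagonal elements. This is a block form of Siegmund's duality [20]. The eigenvalues of $\Xi$ are therefore eigenvalues of $\mathbf Q$, which gives (a).

If $\mathbf Qg=\lambda g$ with $\lambda\ne0$ and $g\ne0$, then $\boldsymbol\pi g=0$. At a state $x$ maximizing $|g|$ we obtain $e^{t\operatorname{Re}\lambda}\le2\Delta_x(t)$, which gives (b).

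Zero is a simple eigenvalue of $\mathbf Q$, so the eigenvalues of $\mathbf B$ have real parts at most $-1/\theta$. Hence $w=\int_0^\infty e^{t/(2\theta)}e^{t\mathbf B}\mathbf e\,dt$ is finite and positive, and $\mathbf Bw+w/(2\theta)=-\mathbf e$. Put $f(k,i)=\sum_{\ell=1}^kw(\ell,i)$. By (2.2), the function $\mathbf Qf+f/(2\theta)$ decreases with the level. Statement (c) follows from (2.1) and Dynkin's formula. $\square$

## 3 Passage times and the spectral gap

In this section, we find a central set of levels whose hitting time is concentrated. We then show that a single state is reached from the whole of this set in time of order $\theta$.

### 3.1 Passage to the central levels

Put $\delta=\{42(4+dr)\}^{-2}$ and $T=K\theta$. By Lemma 2.1 (a), we can choose $K$, depending only on $r$ and $\Xi$, with two properties. First,
$$
2e^{-K/4}\le\delta^2/16. \tag{3.1}
$$
Second, from any initial phase, $\{J_t\}$ makes all of its possible transitions during $(0,T/2)$ with probability at least $1-\delta/4$.

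**Definition 3.1.** A state $x$ is *upper-persistent* if
$$
\mathsf P_x(Z_t\succeq x\text{ for some }t\in[T,2T])\ge\delta.
$$
It is *lower-persistent* if the same holds with $\preceq$ in place of $\succeq$.

States of level $0$ are upper-persistent, and states of level $N$ are lower-persistent. Let $x_+$ be an upper-persistent state of the highest possible level $k_+$. Let $x_-$ be a lower-persistent state of the lowest possible level $k_-$.

Let $x=(k,i)$ with $k>k_+$, and let $j=i$ or $\xi(i,j)>0$. We define a stopping time $\sigma$ and a state $x^*$ as follows.

- If $j=i$, then $\sigma$ is the first time $t\ge T$ with $J_t=i$, and $x^*=(k-1,i)$.
- If $j\ne i$, then $\sigma$ is the time of the first phase transition $i\to j$ after $T$, and $x^*=((k-1+r)\wedge N,j)$.

In both cases we cap $\sigma$ at $2T$. Since $x$ is not upper-persistent,
$$
\mathsf P_x(Z_\sigma\preceq x^*)\ge1-2\delta. \tag{3.2}
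$$
The mirror image of (3.2) holds below level $k_-$. If $k_+<N$, then (3.2) at $(k_++1,i)$ and (2.1) show that $(k_+,i)$ is lower-persistent. Hence $k_-\le k_+$ in all cases.

Define
$$
\rho_+=\inf\{t\ge0:X_t\le k_+\},\qquad\rho_-=\inf\{t\ge0:X_t\ge k_-\},\qquad h_\pm(x)=\mathsf E_x\rho_\pm .
$$
At most one of $\rho_+$ and $\rho_-$ is positive. Put $\rho=\rho_++\rho_-$, $h=h_++h_-$ and
$$
\mathbb M=\{(k,i)\in\mathbb F^{\leqslant N}:k_--r\le k\le k_++r\}.
$$
Note that $Z_\rho\in\mathbb M$.

**Lemma 3.1.**

(a) If the levels of $x$ and $y$ differ by at most $r$, then $|h_\pm(x)-h_\pm(y)|\le C\theta$. In particular, $h\le C\theta$ on $\mathbb M$.

(b) $\operatorname{Var}_x\rho\le C\theta\{h(x)+\theta\}$ for all $x$.

(c) There is $s=c/\theta$ such that $v=e^{sh}$ satisfies $\mathsf E_xe^{s\rho/2}\le Cv(x)$, $\ \boldsymbol\pi v\le C$, and $\mathbf P^{(t)}v\le Cv$ for all $t\ge0$. In particular, $\boldsymbol\pi h\le C\theta$.

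*Proof.* By symmetry it suffices to treat $\rho_+$, $h_+$ and $v_+=e^{sh_+}$. The function $h_+$ is finite by (3.2) and block-increasing by (2.1). The process
$$
M_t=h_+(Z_{t\wedge\rho_+})+t\wedge\rho_+-h_+(Z_0)
$$
is a martingale. Let $\Gamma$ be the largest of $T$, the differences of $h_+$ in (a), and the numbers $(\mathsf E_xM_T^2)^{1/2}$. Put $\eta=2T+7\sqrt\delta\,\Gamma$. We bound $\Gamma$ in terms of $\eta$.

Take $x,\sigma,x^*$ as in (3.2), and let $Y=h_+(Z_{\sigma\wedge\rho_+})-h_+(x^*)$. Then $\mathsf P_x(Y>0)\le2\delta$ and
$$
\|Y\|_{L^2}\le\|M_{2T}\|_{L^2}+2T+\Gamma\le(\sqrt2+3)\Gamma .
$$
The Cauchy–Schwarz inequality gives $\mathsf E_xY^+\le7\sqrt\delta\,\Gamma$. Since $\mathsf E_xM_\sigma=0$, we obtain $h_+(x)\le h_+(x^*)+\eta$. Consequently
$$
0\le h_+(k,i)-h_+(k-1,i)\le\eta,\qquad h_+(k,i)\le h_+(k,j)+r\eta\quad\text{if }\xi(i,j)>0.
$$
Both inequalities are trivial for $k\le k_+$. As $\Xi$ is irreducible, the differences in (a), and hence the jumps of $M$, are at most $dr\eta$.

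In the case $j=i$ we also have $M_\sigma\le Y+2T$. Therefore
$$
\mathsf E_x|M_T|\le\mathsf E_x|M_\sigma|=2\mathsf E_xM_\sigma^+\le2\eta .
$$
By Doob's inequality, $\mathsf P_x(\sup_{t\le T}|M_t|\ge4\eta)\le1/2$ for every $x$. We iterate this bound with the strong Markov property, as in the John–Nirenberg argument [10], and get
$$
\mathsf P_x\Big(\sup_{t\le T}|M_t|\ge n(4+dr)\eta\Big)\le2^{-n},\qquad n\ge0. \tag{3.3}
$$
Thus $\mathsf E_xM_T^2\le6(4+dr)^2\eta^2$. Altogether,
$$
\Gamma\le3(4+dr)\eta=6(4+dr)T+\Gamma/2 .
$$
Hence $\Gamma\le12(4+dr)T$ and $\eta\le4T$. This proves (a).

The variable $\rho_+-h_+(x)$ is the sum of the orthogonal increments $M_{(n+1)T}-M_{nT}$, and the $n$th increment vanishes unless $\rho_+>nT$. Its second moment is therefore at most $\Gamma^2\{h_+(x)/T+1\}$. This proves (b).

For $s=c/\theta$ with $c$ small, (3.3) and $\mathsf E_xM_T=0$ give
$$
\mathsf E_xe^{sM_T}\le1+Cs^2T^2\le e^{sT/2}. \tag{3.4}
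$$
It follows that $\exp\{sM_{nT}-\frac{sT}2(n\wedge\lceil\rho_+/T\rceil)\}$ is a supermartingale in $n$. Fatou's lemma yields $\mathsf E_xe^{s\rho_+/2}\le Cv_+(x)$.

Finally, let $A=8(4+dr)T$. If $h_+(Z_0)\ge2A$ and $\sup_{t\le T}|M_t|<A$, then $\rho_+>T$ and $h_+(Z_t)\le h_+(Z_0)+A$ on $[0,T]$. By (3.3), the event $\sup_{t\le T}|M_t|<A$ has probability at least $3/4$. Apply this at the first time that $h_+(Z_t)\ge2A$, and again after each further rise by more than $A$. Since the jumps of $h_+(Z_t)$ are at most $A$,
$$
\mathsf P_x\Big(\sup_{t\le T}h_+(Z_t)>h_+(x)+(2n+3)A\Big)\le4^{-n}.
$$
For small $c$ we thus have $\mathbf P^{(t)}v_+\le Cv_+$ for $t\le T$. Splitting according to whether $\rho_+>T$, and using (3.4), we obtain $\mathbf P^{(T)}v_+\le e^{-sT/2}v_++C$. These two bounds give the remaining claims of (c). $\square$

We call a set $\mathbb A$ *accessible with constants* $c_1,C_1>0$ if $\mathsf P_x(\tau(\mathbb A)\le C_1\theta)\ge c_1$ for all $x\in\mathbb M$. We call it simply *accessible* if these constants depend only on $r$ and $\Xi$.

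**Lemma 3.2.** If $\mathbb A$ is accessible with constants $c_1,C_1$, then, for all $x$,
$$
\mathsf E_xe^{c_2\tau(\mathbb A)/\theta}\le C_2v(x),\qquad \mathsf E_x\tau(\mathbb A)\le h(x)+C_2\theta,
$$
where $c_2,C_2>0$ depend only on $c_1,C_1,r$ and $\Xi$.

*Proof.* A *trial* consists of running the chain for time $C_1\theta$ and then for the time $\rho$ of the shifted path. Each trial ends in $\mathbb M$. By Lemma 3.1, the duration $L$ of a trial started in $\mathbb M$ satisfies $\mathsf Ee^{sL/2}\le C_3$, where $C_3$ depends only on $C_1,r$ and $\Xi$. For small $a/s>0$, the Cauchy–Schwarz and Jensen inequalities give
$$
\mathsf E[e^{aL};\text{ the trial misses }\mathbb A]\le(1-c_1)^{1/2}C_3^{2a/s}\le1-c_1/4 .
$$
Summing over the number of unsuccessful trials bounds $\mathsf E_xe^{a\tau(\mathbb A)}$ on $\mathbb M$. For general $x$, first run the chain until time $\rho$ and use Lemma 3.1 (c). $\square$

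### 3.2 Passage to a single state

**Lemma 3.3.** There is a level $\ell\in[k_-,k_+]$ such that $\mathbb C=\{(k,i)\in\mathbb F^{\leqslant N}:|k-\ell|\le r\}$ is accessible.

*Proof.* Write $x\searrow y$ if $\mathsf P_x(Z_t\preceq y\text{ for some }t\le C\theta)\ge c$, and define $x\nearrow y$ in the same way with $\succeq$. By (2.1) and the strong Markov property, a bounded number of relations of the same kind can be concatenated.

By (3.2), $(k,i)\searrow(k_+,i)$ for $k\le k_++r$. If $\xi(i,j)>0$, then also $(k_+,i)\searrow((k_++r)\wedge N,j)$. This follows from (3.2) at $(k_++1,i)$ when $k_+<N$, and from the choice of $T$ when $k_+=N$. By the irreducibility of $\Xi$ and by symmetry,
$$
x\searrow x_+\quad\text{and}\quad x\nearrow x_-\qquad\text{for all }x\in\mathbb M. \tag{3.5}
$$

We next transfer the persistence of $x_-$ to the phase $i$ of $x_+$. Let $\sigma=\inf\{t\ge0:J_t=i\}$. Let $y$ be the lowest state of phase $i$ such that
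$$
\mathsf P_{x_-}(\sigma\le T/2,\ Z_\sigma\preceq y)\ge\delta/4. \tag{3.6}
$$
Under $\mathsf P_{x_-}$, the event $\{\sigma\le T/2,\ Z_\sigma\succeq y\}$ has probability at least $1-\delta/2$, so $x_-\nearrow y$. With probability at least $\delta/2$, it occurs together with the event defining the lower persistence of $x_-$. The strong Markov property at $\sigma$ and (2.1) then give
$$
\mathsf P_y(Z_t\preceq x_-\text{ for some }t\in[T/2,2T])\ge\delta/2 .
$$
Combining this with (3.6), we have
$$
\mathsf P_y(Z_t\preceq y\text{ for some }t\in[T/2,3T])\ge\delta^2/8. \tag{3.7}
$$

We claim that $y\nearrow z$ and $x_+\searrow z$ for some $z\preceq x_+$. If $y\succeq x_+$, take $z=x_+$. Otherwise put $R_t=f(Z_t^{x_+})-f(Z_t^y)$. By Lemma 2.1 (c) and (3.1), outside an event of probability at most $\delta^2/16$,
$$
R_t<R_0/2\qquad\text{for all }t\ge T/2. \tag{3.8}
$$
Let $z$ be the lowest state of phase $i$ with $f(z)>\{f(y)+f(x_+)\}/2$. Under (3.8) and for $t\ge T/2$, the relation $Z_t^{x_+}\succeq x_+$ forces $Z_t^y\succeq z$, and $Z_t^y\preceq y$ forces $Z_t^{x_+}\preceq z$. The claim follows from the upper persistence of $x_+$ and from (3.7).

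Let $\ell$ be the larger of $k_-$ and the level of $z$. Start the chain in $\mathbb M$. By (3.5) and the claim, it reaches a level at least $\ell$ within time $C\theta$ with probability at least $c$, and the same holds for a level at most $\ell$. It cannot cross level $\ell$ without visiting $\mathbb C$. $\square$

The states of $\mathbb C$ might still communicate slowly with each other. The spectral gap rules this out.

**Theorem 3.1.** Under Assumption 2.1, there is a state $o$ such that $\{o\}$ is accessible. In particular, $\pi(o)>0$ and $\mathsf E_{\boldsymbol\pi}\tau(o)\le C\theta$.

*Proof.* By Lemmas 3.2 and 3.3, there is $\alpha=c/\theta$ such that $3\alpha<1/\theta$ and $\mathsf E_xe^{\alpha\tau(\mathbb C)}\le Cv(x)$. Take an independent Poisson process of rate $\alpha$. Let $\sigma$ be the first time, at or after its first point, at which the chain is in $\mathbb C$. Let $\nu\ge1$ be the number of its points in $[0,\sigma]$. Since $\mathbb C\subset\mathbb M$, Lemma 3.1 gives $\mathsf E_x2^\nu\le C$ and $\mathsf E_x\sigma\le C\theta$ for $x\in\mathbb C$.

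For complex $w$ with $|w|\le2$, define
$$
\mathbf A(w)=\big(\mathsf E_x[w^\nu;Z_\sigma=y]\big)_{x,y\in\mathbb C},\qquad\Phi(w)=\det(\mathbf I-\mathbf A(w)).
$$
The order of $\mathbf A(w)$ is at most $(2r+1)d$. Thus $\Phi$ is continuous on the closed disc and analytic inside it, with $|\Phi|\le C$ and $\Phi(0)=1$.

Suppose that $\mathbf A(w)\psi=\psi\ne0$. Put $z=\alpha(1-w)$ and
$$
g(x)=\mathsf E_x\big[e^{-z\tau(\mathbb C)}\psi(Z_{\tau(\mathbb C)})\big],\qquad\tilde g=g-w\alpha(\alpha\mathbf I-\mathbf Q)^{-1}g .
$$
On $\mathbb C$ we have $\tilde g=\psi-\mathbf A(w)\psi=0$. Moreover $(\alpha\mathbf I-\mathbf Q)\tilde g=(z\mathbf I-\mathbf Q)g$, which vanishes off $\mathbb C$. Principal submatrices of $\alpha\mathbf I-\mathbf Q$ are nonsingular, so $\tilde g=0$ and $\mathbf Qg=zg$. Since $|z|\le3\alpha<1/\theta$, we must have $z=0$, and then $g$ is constant. Hence $w=1$ is the only zero of $\Phi$, and the stochastic matrix $\mathbf A(1)$ has a single closed class.

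Give a directed spanning tree on $\mathbb C$ the weight $\prod\mathbf A(1)(x,y)$, the product being over its edges. Let $b(y)$ be the total weight of the trees directed towards $y$. By the matrix-tree theorem [3], every row of the adjugate of $\mathbf I-\mathbf A(1)$ equals $b$. Therefore
$$
-\Phi'(1)=\sum_{y\in\mathbb C}b(y)\,\mathsf E_y\nu>0 .
$$
The function $\Psi(w)=\Phi(w)/(1-w)$ is thus analytic and has no zeros in $|w|<2$. It satisfies $\Psi(0)=1$, and $|\Psi|\le C$ by the maximum principle. Harnack's inequality for $\log(C/|\Psi|)$ gives $|\Psi(1)|\ge C^{-2}$.

It follows that some tree has weight at least $c$, and so does each of its edges. Let $o$ be its root. For each edge $(x,y)$ of this tree, Markov's inequality gives $\mathsf P_x(\sigma\le C\theta,\ Z_\sigma=y)\ge c$. Following the tree and using Lemma 3.3, we see that $\{o\}$ is accessible. The last assertions follow from Lemmas 3.1 (c) and 3.2. $\square$

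## 4 Convergence from a regeneration state

The following theorem is the goal of this section. It does not involve the spectral gap.

**Theorem 4.1.** Under Assumption 2.1, for every state $o$ with $\pi(o)>0$,
$$
\Delta_o(t)\le C\,\frac{\mathsf E_{\boldsymbol\pi}\tau(o)}{t},\qquad t>0 .
$$

**Remark 4.1.** No such bound holds for general chains. For the unit-rate walk on a directed cycle of length $N$, the mean hitting times are of order $N$, whereas mixing takes time of order $N^2$.

Let $m$ be the level of $o$. Put $\mathbb S=\{(k,i)\in\mathbb F^{\leqslant N}:|k-m|\le r\}$ and $D=(2r+1)d\ge|\mathbb S|$. We realize the chain by the flow with rate $\Lambda$, and cut its path into *stages*. A stage started at $(k,i)\in\mathbb S$ ends

- when the level first falls below $k$, if $k>m$;
- when the level first exceeds $k$, if $k<m$;
- at the next point of the Poisson process, if $k=m$.

Every stage is finite, because $o$ is reached from all states, and it ends in $\mathbb S$. Let $S_n$ and $Y_n$ be the time and state at the end of the $n$th stage, with $S_0=0$ and $Y_0=Z_0$. Then $(Y_n,S_n)$ is a Markov renewal process.

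Let $F_{xy}=\mathsf P_x(S_1\in\cdot\,,Y_1=y)$ and $F_x=\sum_yF_{xy}$. The tail $\bar F_x(t)=\mathsf P_x(S_1>t)$ is continuous and positive. Let $F_x^{>p}$ be the restriction of $F_x$ to $(p,\infty)$. Let $G_x$ be the possibly defective law, under $\mathsf P_x$, of the first $S_n$ with $n\ge1$ and $Y_n=x$. Hats denote Laplace transforms, and $\delta_p$ is the unit mass at $p$.

The next lemma is the only place in this section where monotonicity is used. Its part (a) is in the spirit of Brown's concavity theorem for renewal functions [2].

**Lemma 4.1.** For each $x\in\mathbb S$ there are nonnegative random variables $\zeta$ and $W$, with $\zeta$ distributed as $F_x$, and a measure $\tilde U$ with the following properties. Here $U$ is the renewal measure of $\zeta+W$, including its atom at zero.

(a) $\tilde U\ge cU$, $\ \tilde U[0,t]\le U[0,t]$, and $t\mapsto\tilde U[0,t]$ is concave on $[0,\infty)$.

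(b) $\tilde U*F_x^{>p}\le\bar F_x(p)\,\tilde U*\delta_p$ as measures, for all $p>0$.

(c) The measure $U*(tF_x(dt))$ has a density bounded by $C$.

(d) $\mathsf E[\zeta+W;\zeta\le s]\le C\,\mathsf E[\zeta\wedge s]$ for all $s>0$.

*Proof.* Let $x=(k,i)$. If $k=m$, take $W=0$ and $\tilde U=U=\delta_0+\Lambda\,dt$. All four statements are then immediate. By symmetry it remains to consider $k>m$.

Let $\zeta$ be the length of a stage from $x$. Let $W$ be the further time until the phase equals $i$, so that $W=0$ if $J_\zeta=i$. The conditional mean of $W$ given the stage is at most $C$, and $W>0$ requires a phase change during the stage. The probability of a phase change by time $\zeta\wedge s$ is at most $C\,\mathsf E[\zeta\wedge s]$. This proves (d).

Start the phase in its stationary distribution, and define an auxiliary process $\tilde Z$ that is either *active* or *idle*. While active, it follows the flow, and it becomes idle when its level falls below $k$. Whenever it is idle and the phase is $i$, it is instantly *restarted* at $x$. It begins idle. The restart times form a delayed renewal process with increments distributed as $\zeta+W$, and the delay is zero when $J_0=i$. Let $\tilde U$ be their mean measure. The first two claims in (a) follow.

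Let $\tilde Z'$ be the same process begun at a time $a>0$, with the same phase path and flow. Then $\tilde Z'_{a+\cdot}$ has the law of $\tilde Z$. Regard "idle" as lying below all levels. A restart puts a process at the lowest active level, so (2.1) shows that $\tilde Z'$ never exceeds $\tilde Z$. In particular, every restart of $\tilde Z$ after time $a$ is a restart of $\tilde Z'$. Thus $\tilde U(t+a,t+a+s]\le\tilde U(t,t+s]$ for $t,s\ge0$, which completes the proof of (a).

Let $\chi(t)$ be the probability that $\tilde Z$ is active at time $t$ and that its current active period extends beyond $t+p$. The same comparison shows that $\chi$ is nondecreasing. On the other hand,
$$
\chi(t)=\int_{[0,t]}\bar F_x(t+p-u)\,\tilde U(du)=\bar F_x(p)\,\tilde U[0,t]-(\tilde U*F_x^{>p})[0,t+p].
$$
The difference of the two sides of (b) is carried by $[p,\infty)$, where its distribution function is $\chi(\cdot-p)$. This function is nonnegative and nondecreasing, so (b) holds.

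Integrate (b) over $p>0$. The left side becomes $\tilde U*(tF_x(dt))$. The right side becomes the measure whose density at $t$ is the probability that $\tilde Z_t$ is active. Together with $\tilde U\ge cU$, this proves (c). $\square$

We now show that return times cannot be nearly periodic at any frequency.

**Lemma 4.2.** For all $x\in\mathbb S$ and $\operatorname{Re}z>0$,
$$
|1-\hat G_x(z)|\ge c\,\{1-\hat G_x(|z|)\}.
$$

*Proof.* Write $z=a+\mathrm i\omega$. We have $|1-\hat G_x(z)|\ge1-\hat G_x(a)$, and $1-\hat G_x$ is nondecreasing and subadditive on $(0,\infty)$. By conjugation, it therefore suffices to consider $\omega>0$ and to bound $|1-\hat G_x(z)|$ below by a multiple of $1-\hat G_x(\omega)$.

Fix $0<\beta<1/(2D+1)$, and put $\eta=\beta^{2D^2+1}/4$ and $p=1/\omega$. Suppose that
$$
|1-\hat G_x(z)|\le\frac{\eta^2}{48}\{1-\hat G_x(\omega)\}. \tag{4.1}
$$
We show that this is impossible when $\beta$ is a sufficiently small constant. The constants $C$ below do not depend on $\beta$.

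*Step 1: the stage ends lie near a few lattices.* For $y\in\mathbb S$, let $\phi(y)=\mathsf E_y[e^{-zS};S<\infty]$, where $S$ is the first $S_n$ with $n\ge0$ and $Y_n=x$. Under $\mathsf P_x$, the variables $\Theta_n=e^{-zS_n}\phi(Y_n)$ satisfy $\Theta_0=1$, $|\Theta_n|\le1$ and
$$
\mathsf E_x[\Theta_{n+1}\mid (Y_l,S_l)_{l\le n}]=\Theta_n-\{1-\hat G_x(z)\}e^{-zS_n}1_{\{Y_n=x\}} .
$$
Let $n^*$ be the first $n$ with $S_n>p$. The mean number of indices $n<n^*$ with $Y_n=x$ is at most $e/\{1-\hat G_x(\omega)\}$. For any stopping time $\nu\le n^*$, (4.1) thus gives
$$
\mathsf E_x|\Theta_\nu-1|^2\le2\,|1-\mathsf E_x\Theta_\nu|\le\eta^2/8 .
$$
Stop at the first $n$ with $|\Theta_n-1|>\eta/2$, or at $n^*$ if that comes earlier. We find that, with probability at least $1/2$,
$$
\omega S_n\in\arg\phi(Y_n)+[-\eta,\eta]+2\pi\mathbb Z\qquad\text{for all }n\le n^*. \tag{4.2}
$$
On this event, the lengths of the first $n^*$ stages lie in a deterministic set $\mathbb B$. This set is a union of at most $D^2$ families, each consisting of intervals of length $4\eta p$ repeated with period $2\pi p$.

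*Step 2: a long stage occurs early.* At most $D^2$ of these intervals meet $[0,p]$. Each of them meets at most two of the intervals $(\beta^{j+1}p,\beta^jp]$, $0\le j\le2D^2$. Hence there is a deterministic $s\le p$ such that
$$
\mathbb B\cap(\beta s,s]=\emptyset,\qquad4\eta p\le\beta s .
$$
On the event (4.2), the epochs $S_n\le p$ lie in $D$ intervals of length at most $\beta s$. As long as all stages have length at most $\beta s$, these epochs are therefore at most $2D\beta s$. Since $(2D+1)\beta s<p$, a longer stage must occur among the first $n^*$. The first such stage starts by time $2D\beta s$, and its length belongs to $\mathbb B\cap(s,\infty)$.

We may construct $(Y_n,S_n)$ by drawing the stages from each $y\in\mathbb S$ in order from an i.i.d. sequence attached to $y$. For the lengths $\zeta_1,\zeta_2,\dots$ in this sequence, let $\nu$ be the first index with $\zeta_\nu>s/2$. Let $\mathcal E_y$ be the event that
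$$
\zeta_n\le\beta s\ \text{ for } n<\nu,\qquad\sum_{n<\nu}\zeta_n\le2D\beta s,\qquad\zeta_\nu\in\mathbb B\cap(s,\infty).
$$
We have shown that $\sum_{y\in\mathbb S}\mathsf P(\mathcal E_y)\ge1/2$.

*Step 3: each $\mathcal E_y$ is unlikely.* Fix $y$. Extend the sequence to i.i.d. pairs $(\zeta_n,W_n)$ as in Lemma 4.1, and let $\Sigma=\sum_{n<\nu}(\zeta_n+W_n)$. Let $\nu'$ be the first $n$ with $\sum_{l\le n}(\zeta_l\wedge\beta s)>2D\beta s$. On $\mathcal E_y$ we have $\nu\le\nu'$. Wald's identity and Lemma 4.1 (d) give
$$
\mathsf E[\Sigma;\mathcal E_y]\le\mathsf E\nu'\cdot\mathsf E[\zeta+W;\zeta\le\beta s]\le C\,\mathsf E\sum_{n\le\nu'}(\zeta_n\wedge\beta s)\le C\beta s .
$$
Thus $\mathsf P(\mathcal E_y,\ \Sigma>\sqrt\beta\,s)\le C\sqrt\beta$.

Choose $L$ with $\bar F_y(L)=\beta^{1/4}\bar F_y(s/2)$. Then $\mathsf P(\zeta_\nu>L)=\beta^{1/4}$. One increment longer than $L$ carries a renewal process out of $[0,L]$, so $\tilde U[0,L]\le U[0,L]\le1/\bar F_y(L)$.

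On the rest of $\mathcal E_y$, the variable $\Sigma+\zeta_\nu-s/2$ lies in a deterministic set $\mathbb B'$. This set consists of at most $D^2$ families of intervals $[t_j,t_j+2\sqrt\beta\,s]$, where $s/2\le t_j\le L$ and the points $t_j$ of one family are at least $s/2$ apart. By concavity,
$$
\tilde U[t_j,t_j+2\sqrt\beta\,s]\le4\sqrt\beta\;\tilde U(t_j-s/2,t_j],
$$
and hence $\tilde U(\mathbb B')\le4D^2\sqrt\beta/\bar F_y(L)$. The law of $\Sigma+\zeta_\nu$ is at most $U*F_y^{>s/2}$. By Lemma 4.1 (a) and (b),
$$
\mathsf P(\Sigma+\zeta_\nu-s/2\in\mathbb B')\le C\bar F_y(s/2)\,\tilde U(\mathbb B')\le C\beta^{1/4}.
$$
Altogether $\mathsf P(\mathcal E_y)\le C\beta^{1/4}$. For small $\beta$, this contradicts Step 2. $\square$

*Proof of Theorem 4.1.* Level $m$ is entered only at the end of a stage. Hence the times $S_n$, $n\ge1$, with $Y_n=o$ are exactly the Poisson points at which the updated state is $o$. Under $\mathsf P_o$ they form a renewal process with increment law $G=G_o$, mean $\mu=1/(\Lambda\pi(o))$, and a renewal density $u\le\Lambda$. Let $\kappa=\mu^{-1}\int t^2G(dt)$. The stationary mean time to the next renewal is $\kappa/2$, so
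$$
\kappa=2\mathsf E_{\boldsymbol\pi}\tau(o)+2/\Lambda. \tag{4.3}
$$

For $\operatorname{Re}z>0$, let $\hat{\mathbf F}=(\hat F_{xy})$ and $\mathbf V=(\mathbf I-\hat{\mathbf F})^{-1}$. Decomposition at first passage gives
$$
V_{yy}=1/(1-\hat G_y),\qquad|V_{xy}|\le|V_{yy}|,\qquad V_{oo}=1+\hat u .
$$
By Lemma 4.1 (c), the measure $U*(tF_{xy}(dt))$ has a density $k_{xy}\le C$. Therefore
$$
-\hat F_{xy}'(z)=\{1-\mathsf Ee^{-z(\zeta+W)}\}\,\hat k_{xy}(z),
$$
where $U$, $\zeta$ and $W$ are those of the state $x$. A return to $x$ takes at least one stage. Lemma 4.1 (d) with $s=1/|z|$ and Lemma 4.2 thus yield
$$
|1-\mathsf Ee^{-z(\zeta+W)}|\le C\,\mathsf E[1\wedge|z|\zeta]\le C\{1-\hat G_x(|z|)\}\le C/|V_{xx}(z)| .
$$
Substituting this into $\mathbf V'=\mathbf V\hat{\mathbf F}'\mathbf V$, we obtain
$$
|\hat u'(z)|\le C\,|V_{oo}(z)|\sum_{x,y\in\mathbb S}|\hat k_{xy}(z)|. \tag{4.4}
$$

Let $g(t)=t\{\mu u(t)-1\}$, so that $\hat g(z)=-\mu\hat u'(z)-z^{-2}$. Taylor's formula gives
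$$
|1-\hat G(z)-\mu z|\le\mu\kappa|z|^2/2,\qquad|\hat G'(z)+\mu|\le\mu\kappa|z| .
$$
If $|z|\le1/\kappa$, these bounds and $\hat u'=\hat G'/(1-\hat G)^2$ imply $|\hat g(z)|\le C\kappa/|z|$. If $|z|\ge1/\kappa$, Lemma 4.2 gives
$$
\mu|V_{oo}(z)|\le C\mu/\{1-\hat G(1/\kappa)\}\le C\kappa .
$$
With (4.4), we have in both cases
$$
|\hat g(z)|\le C\kappa\Big(\frac1{|z|}+\sum_{x,y\in\mathbb S}|\hat k_{xy}(z)|\Big).
$$
Each term in the parentheses is the modulus of the transform of a function bounded by $C$. Plancherel's theorem on the line $\operatorname{Re}z=1/L$ gives $\int_0^\infty e^{-2t/L}g(t)^2dt\le C\kappa^2L$. By the Cauchy–Schwarz inequality,
$$
\int_L^{3L}|\mu u(t)-1|\,dt\le C\kappa,\qquad L>0. \tag{4.5}
$$

Let $\psi_s=\mathsf P_o(Z_s\in\cdot\,,\text{ no renewal in }(0,s])$, which has mass $\bar G(s)$. Then $\boldsymbol\pi=\mu^{-1}\int_0^\infty\psi_s\,ds$. Decomposition at the last renewal gives $\mathbf p^{(t)}(o)\ge\int_0^Lu(t-s)\psi_s\,ds$ for $t\ge L$. Hence
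$$
\Delta_o(t)\le\frac1\mu\int_0^L|\mu u(t-s)-1|\,\bar G(s)\,ds+\frac{\kappa}{2L}.
$$
Average over $t\in[2L,3L]$ and use (4.5). Since $\Delta_o$ is nonincreasing, we obtain $\Delta_o(3L)\le C\kappa/L$. The constant does not depend on $\Lambda$, so we may let $\Lambda\to\infty$ in (4.3). $\square$

## 5 Mixing times and cutoff

Let $m_*$ be a median of the level under $\boldsymbol\pi$. Define
$$
\tau_*=\inf\{t\ge0:(X_t-m_*)(X_0-m_*)\le0\},\qquad H(x)=\mathsf E_x\tau_*,\qquad H=\max_xH(x).
$$
Thus $\tau_*$ is the first time that the level reaches or crosses the median.

**Theorem 5.1.** Suppose that Assumption 2.1 holds, and let $w(x)=\sqrt{\theta H(x)}+\theta$. There is a constant $C$, depending only on $r$ and $\Xi$, such that for every state $x$ and every $a>0$,
$$
\begin{aligned}
\Delta_x(t)&\le C/a &&\text{if } t\ge H(x)+a\,w(x),\\
\Delta_x(t)&\ge1-C/a &&\text{if } 0\le t\le H(x)-a\,w(x).
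\end{aligned}
$$
In particular,
$$
|t_{\rm mix}(\varepsilon)-H|\le\frac{C}{\varepsilon(1-\varepsilon)}\big(\sqrt{\theta H}+\theta\big),\qquad0<\varepsilon<1. \tag{5.1}
$$

*Proof.* Take $o$ from Theorem 3.1. Since $Z_\rho\in\mathbb M$, the mean time from $\rho$ until $o$ is reached is at most $C\theta$. By Theorem 4.1, $\Delta_o(s)\le C\theta/s$. Markov's inequality and the strong Markov property give
$$
\Delta_x(t+2s)\le\mathsf P_x(\rho>t)+C\theta/s,\qquad t\ge0,\ s>0. \tag{5.2}
$$
If $\rho>t+s$, then the path shifted by $t$ has $\rho>s$. Under $\boldsymbol\pi$, the latter event has probability at most $\boldsymbol\pi h/s\le C\theta/s$. Therefore
$$
\Delta_x(t)\ge\mathsf P_x(\rho>t+s)-C\theta/s. \tag{5.3}
$$

We next show that
$$
|H(x)-h(x)|\le C\theta. \tag{5.4}
$$
By (5.2) and Lemma 3.1 (a),
$$
\Delta_x(t)\le C\theta/t,\qquad x\in\mathbb M. \tag{5.5}
$$
The sets $\{k\le m_*\}$ and $\{k\ge m_*\}$ have stationary mass at least $1/2$, so both are accessible. The time $\tau_*$ is the hitting time of one of them, and Lemma 3.2 gives $H(x)\le h(x)+C\theta$.

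For the other direction, recall that $h_+$ is block-increasing and $\boldsymbol\pi h_+\le C\theta$. Hence $\min_ih_+(m_*,i)\le C\theta$, and likewise for $h_-$. By Lemma 3.1 (a), $h_\pm\le C\theta$ on all levels within distance $r$ of $m_*$. The strong Markov property at $\tau_*$ gives $h_\pm(x)\le H(x)+C\theta$, which proves (5.4).

By (5.4) and Lemma 3.1 (b), $\mathsf E_x|\rho-H(x)|\le Cw(x)$. Use (5.2) with $s=aw(x)/3$ and $t=H(x)+s$, and use (5.3) with $s=aw(x)/2$. Markov's inequality gives the two bounds on $\Delta_x$, and (5.1) follows. $\square$

**Corollary 5.1.** Under Assumption 2.1, inequality (1.1) holds. A sequence of chains satisfying Assumption 2.1 with the same $r$ and $\Xi$ exhibits cutoff if and only if it satisfies the product condition. In that case $t_{\rm mix}(\varepsilon)/H\to1$ for every $\varepsilon\in(0,1)$.

*Proof.* By Lemma 2.1 (b), $\theta\le t_{\rm mix}(1/4)/\log2$. By (5.1), $H\le t_{\rm mix}(1/4)+H/2+C\theta$, so $H\le Ct_{\rm mix}(1/4)$. Substituting these bounds into (5.1) gives (1.1), the sufficiency of the product condition, and the last assertion. Conversely, cutoff and Lemma 2.1 (b) imply
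$$
\limsup\frac{\theta}{t_{\rm mix}(1/4)}\le\frac1{\log(1/(2\varepsilon))}
$$
for every small $\varepsilon>0$. $\square$

**Remark 5.1.** For $d=r=1$, Corollary 5.1 recovers [7, Theorem 3]. For $d=1$, it covers all finite monotone chains with jumps bounded by $r$ and a unique stationary distribution. Rescaling time shows that the phase generators along the sequence may be arbitrary positive multiples of one $\Xi$.

**Remark 5.2.** The following variants of the examples of Pak and Aldous [12, Chapter 18] show that the structural hypotheses are needed. In each case the generator is triangular or block triangular, and its diagonal blocks show that $\theta\le1$. The time $t_{\rm mix}(1/4)$ is of order $n$, but there is no cutoff.

1. *Unbounded jumps.* Let $d=1$ and $N=n$. From $k\ge1$, jump to $k-1$ at rate $1$ and to $0$ at rate $1/n$. This chain is monotone, and $\max_x\Delta_x(an)\to e^{-a}$ for $0<a<1$.
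2. *Varying phase generator.* Let $d=2$, $N=n$, $\xi(1,2)=1/n$ and $\xi(2,1)=1$. A positive level decreases by one at rate $1$ in phase $1$ and at rate $n^2$ in phase $2$. This is a BMMC with $r=1$. A visit to phase $2$ brings the level to zero with probability tending to one, so the limit is the same as in the first example.
3. *No monotonicity.* Let $d=1$ and $N=2n$. From $k>n$, jump to $k-1$ at rate $1$. From $n$, jump to each of $n-1$ and $n-2$ at rate $1$. From $1\le k<n$, jump to $(k-2)^+$ at rate $1$ if $k$ is even and at rate $2$ if $k$ is odd. Here $r=2$, and $\max_x\Delta_x(an)\to1/2$ for $5/4<a<3/2$.

## 6 Applications

### 6.1 LC-block-augmented truncations

We now let $\mathbf Q$ be a generator on the infinite set $\mathbb F=\{0,1,\dots\}\times\mathbb D$, with possibly unbounded rates. In this section, constants may depend on $\mathbf Q$ but not on the truncation level.

**Assumption 6.1.** $\mathbf Q$ is block-monotone and ergodic (irreducible, non-explosive and positive recurrent), and its level jumps are bounded by $r$.

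The LC-block-augmented truncation $\mathbf Q_n$ is the generator on $\mathbb F^{\leqslant n}$ obtained by redirecting each jump to a state $(\ell,j)$, $\ell>n$, to $(n,j)$. It is block-monotone with the same $r$ and $\Xi$. By [16, Theorem 4.1], it has a unique stationary distribution $\boldsymbol\pi_n$, which converges elementwise to $\boldsymbol\pi$ and gives level $0$ at least as much mass as $\boldsymbol\pi$ does. Thus $\mathbf Q_n$ satisfies Assumption 2.1. Note also that
$$
\mathbf Q_ng\le\mathbf Qg\ \text{ on }\mathbb F^{\leqslant n}\qquad\text{for every block-increasing }g. \tag{6.1}
$$

We mark the quantities belonging to $\mathbf Q_n$ with the index $n$. Let $\tau_0$ be the hitting time of level $0$, let $\mathbf 1_0$ be the indicator of that level, and put $H_n^0=\max_i\mathsf E^{(n)}_{(n,i)}\tau_0$.

**Theorem 6.1.** Suppose that Assumption 6.1 holds.

(a) $\sup_n\theta_n<\infty$ if and only if there are $c_0,b>0$ and a block-increasing function $V\ge1$ such that
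$$
\mathbf QV\le-c_0V+b\mathbf 1_0. \tag{6.2}
$$

(b) Under (6.2), $t^{(n)}_{\rm mix}(\varepsilon)=H_n^0+O(\sqrt{H_n^0}+1)$ for each $\varepsilon\in(0,1)$, and $H_n^0\to\sup_x\mathsf E_x\tau_0$. The truncations exhibit cutoff if and only if this supremum is infinite.

*Proof.* Assume (6.2). By (6.1), $\mathsf P^{(n)}_x(\tau_0>t)\le V(x)e^{-c_0t}$. Let $\mathbf B_n$ be the matrix in (2.2) for $\mathbf Q_n$. The elements of $e^{t\mathbf B_n}$ are
$$
\mathsf P^{(n)}_{(k,i)}(X_t\ge\ell,J_t=j)-\mathsf P^{(n)}_{(k-1,i)}(X_t\ge\ell,J_t=j).
$$
Two ordered copies agree once the upper one has reached level $0$, so these elements are $O(e^{-c_0t})$ as $t\to\infty$. The eigenvalues of $\mathbf B_n$ therefore have real parts at most $-c_0$. By (2.2), $\sup_n\theta_n<\infty$.

Conversely, assume that $\sup_n\theta_n<\infty$. The mass of level $0$ under $\boldsymbol\pi_n$ is bounded below. By (5.5), level $0$ is accessible with constants independent of $n$. Lemmas 3.1 (c) and 3.2 then provide $c_0>0$ such that
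$$
\sum_x\pi_n(x)\,\mathsf E^{(n)}_xe^{c_0\tau_0}\le C\qquad\text{for all }n .
$$
The truncated and original chains can be coupled to agree until the latter exceeds level $n$. Hence $\mathsf P^{(n)}_x(\tau_0>t)\to\mathsf P_x(\tau_0>t)$, and the limit is block-increasing in $x$. Thus $V(x)=\mathsf E_xe^{c_0\tau_0}$ is block-increasing, and it is finite by Fatou's lemma. It satisfies $\mathbf QV=-c_0V$ off level $0$. On level $0$, $\mathbf QV$ is finite because the jumps are bounded. This proves (a).

For (b), let $h_n$ be the function $h$ of Section 3 for $\mathbf Q_n$. Lemma 3.2 gives $\mathsf E_x^{(n)}\tau_0\le h_n(x)+C$. Since $\boldsymbol\pi_nh_n\le C$, Lemma 3.1 (a) shows that $h_n\le C$ on level $0$, and so $h_n(x)\le\mathsf E_x^{(n)}\tau_0+C$. By (2.1), $\max_x\mathsf E^{(n)}_x\tau_0=H_n^0$. The formula for the mixing time now follows from (5.1) and (5.4).

Applying (6.1) to $g(x)=\mathsf E_x\tau_0$ gives
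$$
\mathsf E^{(n)}_x\tau_0\le\mathsf E_x\tau_0. \tag{6.3}
$$
Together with Fatou's lemma, this shows that $H_n^0\to\sup_x\mathsf E_x\tau_0$.

Finally, $\mathbf B_n$ has nonnegative off-diagonal elements, so it has a real eigenvalue at least as large as its first diagonal element. That element does not depend on $n$. Hence $\theta_n$ is bounded below as well as above, and the product condition is equivalent to $H_n^0\to\infty$. Corollary 5.1 completes the proof. $\square$

**Remark 6.1.** Condition (6.2) is Assumption 5.2 of [16], imposed on $\mathbf Q$ itself. Under Assumption 6.1, that drift hypothesis is therefore equivalent to a uniform spectral gap for the truncations.

### 6.2 A queue with batch Markovian arrivals

Consider the queue of [16, Section 6.1]. Customers arrive according to a batch Markovian arrival process (BMAP) with rate $\lambda$, and one customer leaves at rate $\mu(k)$ when $k$ are present. There are no disasters. Assume that batch sizes are at most $r$, that the generator is irreducible, and that $\inf_{k\ge1}\mu(k)>\lambda$. It is shown in [16] that the generator is block-monotone and satisfies (6.2), so Assumption 6.1 holds. The truncation $\mathbf Q_n$ describes the queue with capacity $n$ in which the excess part of a batch is lost.

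**Corollary 6.1.** These finite-capacity queues exhibit cutoff as $n\to\infty$ if and only if $\sum_k1/\mu(k)=\infty$. If this sum diverges and $\mu(k)\to\infty$, then
$$
t^{(n)}_{\rm mix}(\varepsilon)\sim\sum_{k=1}^n\frac1{\mu(k)},\qquad0<\varepsilon<1 .
$$

*Proof.* Let $g(k)=\sum_{\ell=1}^k1/\mu(\ell)$. For $1\le k\le n$,
$$
-1\le(\mathbf Q_ng)(k,i)\le-1+C\sup_{\ell>k}1/\mu(\ell).
$$
The left inequality and Dynkin's formula give $H_n^0\ge g(n)$. Suppose that $\mu(k)\to\infty$, and let $0<a<1$. The right side is at most $-a$ above some level $k_0$. By Dynkin's formula and (6.3),
$$
H_n^0\le g(n)/a+\max_i\mathsf E_{(k_0,i)}\tau_0 .
$$
If $\sum_k1/\mu(k)$ converges, then $\mu(k)\to\infty$, and so $H_n^0$ is bounded. Both claims now follow from Theorem 6.1 (b). $\square$

## References

[1] R. Basu, J. Hermon, Y. Peres, Characterization of cutoff for reversible Markov chains, The Annals of Probability 45 (2017) 1448–1487.

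[2] M. Brown, Bounds, inequalities, and monotonicity properties for some specialized renewal processes, The Annals of Probability 8 (1980) 227–240.

[3] S. Chaiken, A combinatorial proof of the all minors matrix tree theorem, SIAM Journal on Algebraic and Discrete Methods 3 (1982) 319–329.

[4] M.C.H. Choi, P. Patie, Skip-free Markov chains, arXiv:1903.00139, 2019.

[5] M.C.H. Choi, P. Patie, Analysis of non-reversible Markov chains via similarity orbit, arXiv:1912.10715, 2019.

[6] P. Diaconis, L. Saloff-Coste, Separation cut-offs for birth and death chains, The Annals of Applied Probability 16 (2006) 2098–2122.

[7] J. Ding, E. Lubetzky, Y. Peres, Total variation cutoff in birth-and-death chains, Probability Theory and Related Fields 146 (2010) 61–85.

[8] J. Hermon, X. Huang, J. Salez, Cutoff for random walks on nilpotent groups, arXiv:2610.35561, 2026.

[9] L. Hervé, J. Ledoux, Approximating Markov chains and V-geometric ergodicity via weak perturbation theory, Stochastic Processes and their Applications 124 (2014) 613–638.

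[10] F. John, L. Nirenberg, On functions of bounded mean oscillation, Communications on Pure and Applied Mathematics 14 (1961) 415–426.

[11] C. Lancia, F.R. Nardi, B. Scoppola, Entropy-driven cutoff phenomena, Journal of Statistical Physics 149 (2012) 108–141.

[12] D.A. Levin, Y. Peres, Markov Chains and Mixing Times, second ed., American Mathematical Society, Providence, RI, 2017.

[13] H. Li, Y.Q. Zhao, Stochastic block-monotonicity in the approximation of the stationary distribution of infinite Markov chains, Stochastic Models 16 (2000) 313–333.

[14] S. Martínez, B. Ycart, Decay rates and cutoff for convergence and hitting times of Markov chains with countably infinite state space, Advances in Applied Probability 33 (2001) 188–205.

[15] H. Masuyama, Error bounds for augmented truncations of discrete-time block-monotone Markov chains under geometric drift conditions, Advances in Applied Probability 47 (2015) 83–105.

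[16] H. Masuyama, Continuous-time block-monotone Markov chains and their block-augmented truncations, Linear Algebra and its Applications 514 (2017) 105–150.

[17] F. Pedrotti, J. Salez, The local product condition implies cutoff, arXiv:2607.05345, 2026.

[18] J. Salez, Cutoff for non-negatively curved Markov chains, Journal of the European Mathematical Society 26 (2024) 4375–4392.

[19] J. Salez, Modern aspects of Markov chains: entropy, curvature and the cutoff phenomenon, arXiv:2508.21055, 2025.

[20] D. Siegmund, The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes, The Annals of Probability 4 (1976) 914–924.
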